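# OPEN QUEUEING NETWORKS WITH A FEW INFORMED CUSTOMERS: STEADY STATE ON THE CANONICAL DUAL POLYTOPE

Claude

*Autonomous unpublished manuscript*

Harrison defined the canonical workload of a heavily loaded network by means of a dual linear program. This paper shows that the same program gives the limiting stationary distribution of a network with dynamic routing. The networks are Markovian, with any number of customer types and arbitrary alternate routes, feedback included. Each server uses either processor sharing, or first-in first-out with a service rate common to its classes. The load is $1-\varepsilon$. A fraction $\kappa$ of the customers take the route of least expected delay, computed from current queue lengths, and the rest follow an optimal static plan.

Suppose that $\varepsilon,\kappa\to0$ and $\kappa/\varepsilon\to\infty$, and let $d-1$ be the dimension of the polytope of optimal dual solutions. Then $\varepsilon$ times the stationary population converges to a gamma variable with shape parameter $d$. The division of the population among the servers is asymptotically independent of its size, and is uniformly distributed on that polytope. The linear program need not be nondegenerate or have a unique solution. When $\kappa/\varepsilon$ has a finite limit, the limiting density is again explicit. The condition $\kappa\to0$ cannot be dropped: for each fixed $\kappa>0$, some two-server processor sharing network with $d=1$ has no stationary distribution at loads just below one.

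## Contents

1. Introduction
2. The static planning problem and the main theorem
3. Workload and its two cones
4. A balanced fluid model and state space collapse
5. Bounds on the stationary queue lengths
6. A Brownian model with an explicit stationary distribution
7. Parallel servers and the example of Laws
8. An example with a fixed informed fraction

---

**1. Introduction.** Harrison [13] expresses heavy traffic for an open network through a linear program, the static planning problem. The optimal solutions $(\mu,\pi)$ of its dual define a workload process, whose dimension $d$ may be much smaller than the number of critically loaded servers. The vector $\pi$ can be read as a list of tolls, one for each server, under which every route in use is a cheapest one. The optimal $\pi$ form a polytope $\mathcal P$. Only the linear span of the dual solutions is needed to define workload, so one picks $d$ independent vertices and sets the others aside. This tells a system manager what to keep track of. It does not tell us how a network behaves under a particular policy.

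The phenomenon behind that theory is resource pooling. Working with Brownian models, Laws [21] and Kelly and Laws [19] argued that pooling can be brought about by sending customers along routes of shortest expected delay. The delay that a customer computes for a route is its total toll when the tolls are the current queue lengths. Customers who equalize delays should therefore drive the vector of queue lengths toward the cone over $\mathcal P$. The difficulty is that a routing decision reaches a downstream server only after a time comparable with the queue lengths themselves, and its first effect may have the wrong sign.

Three questions arise. *Does shortest delay routing produce the predicted collapse in a general network? How many customers must take part? And where in the cone is the network to be found in steady state?*

We consider Markovian networks in which each server uses processor sharing (PS), or first-in first-out (FIFO) with a class-independent service rate. The load is $1-\varepsilon$. A fraction $\kappa$ of the customers are *informed* and use shortest delay routing, while the others follow an optimal static plan. Let $r^*$ be the number of servers that this plan loads critically. The following describes the mean stationary population as $\varepsilon\to0$.

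| Informed fraction | Mean stationary population |
|---|---|
| $\kappa\ll\varepsilon$ | $\sim r^*/\varepsilon$, as under static routing |
| $\kappa\sim\beta\varepsilon$ | $\sim 1/\varepsilon$ times an explicit integral |
| $\varepsilon\ll\kappa\ll1$ | $\sim d/\varepsilon$ |
| $\kappa>0$ fixed | for some PS network, no stationary distribution |

In the first three cases Theorem 1 gives the whole limiting distribution. In the third case the vector of queue lengths, divided by its sum, is *uniformly distributed on* $\mathcal P$ in the limit. Thus the entire dual polytope has a physical meaning, and its dimension determines the leading term of total congestion. The last line of the table is Theorem 2. It shows that shortest delay routing can destroy capacity even when the primal and dual solutions are both unique.

The closest limit theorems concern parallel servers. Foschini and Salz [12] treated joining the shorter queue. Turner [24] introduced the regime in which $\kappa$ is of order $\varepsilon$, and Banerjee, Budhiraja and Estevez [1] obtained the stationary limit in that regime for any number of parallel servers. He, Yang and Yao [16] showed that a vanishing bias toward the shortest queue pools parallel servers in spite of exogenous travel delays.

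For networks, Dai and Lin [8] proved collapse under maximum pressure policies when $d=1$. Exponentially distributed dual variables arise in Brownian models of proportionally fair bandwidth sharing [17, 25], and Kelly and Williams [20] explored route choice within such a model. It is known that old information can harm load balancing [22], and that networks with shortest queue routing can be unstable [7]. I know of no earlier theorem giving the stationary limit for delay-based routing over arbitrary routes, with $d$ arbitrary and $\mathcal P$ not necessarily a simplex.

The proof separates three time scales. Over times of order $1/\varepsilon$ the informed customers are invisible, and each queue acquires its nominal mix of classes. Over times of order $1/(\kappa\varepsilon)$ they make the queue lengths descend the duality gap of the static planning problem. Over times of order $1/\varepsilon^2$ the queue lengths diffuse in the cone where that gap is zero. A single matrix identity, proved in Section 3, gives both the descent and the stationary distribution of the diffusion.

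Several tools are borrowed. The entropies of Section 4 are Bramson's [2, 3], as is the use of fluid limits to prove collapse [4]. A dual objective serves as a potential function for selfish routing in [6]. The moment argument of Section 5 follows [9, 5]. The matrix identity is a form of the skew symmetry of Harrison and Williams [14, 15], and its version for smooth potentials is due to O'Connell and Ortmann [23].

Some matters are left aside. We do not treat activities with several inputs or several servers, which [13] allows, nor arrivals other than Poisson. We do not claim that the policy minimizes a holding cost. The unstable example uses PS, and no FIFO example is given.

**2. The static planning problem and the main theorem.** There are $r$ servers and finitely many customer classes. A class $c$ customer is served by server $k(c)$ and has an exponential service requirement with mean $m_c$. It then becomes class $c'$ with probability $P_{cc'}$, or leaves with probability $P_{c0}$. Every customer leaves after finitely many services. Each server works at unit rate whenever it has customers, using PS or FIFO. At a FIFO server all classes have the same mean.

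Arriving customers are of finitely many types $i$. Type $i$ has a finite set $J_i$ of routes, and route $j$ is specified by its entry class $c(j)$. Since each route may be given its own classes, this covers any collection of fixed itineraries. It also covers random rework, and phase-type service at PS servers.

Let $e$ be the $r$-vector of ones and $e_k$ the $k$th unit vector, and let $|\cdot|$ be the $\ell^1$ norm. The expected work that a class $c$ customer still requires from the various servers is the vector
$$W_c=m_ce_{k(c)}+\sum_{c'}P_{cc'}W_{c'},\qquad W_0=0. \tag{2.1}$$
Let $W$ have columns $W_c$, and let $A$ have columns $A_j=W_{c(j)}$. Put $R_{ij}=1$ if $j\in J_i$ and $R_{ij}=0$ otherwise. Given nominal arrival rates $\lambda_i>0$, the static planning problem is to
$$\text{minimize }\rho\quad\text{subject to}\quad Rx=\lambda,\quad Ax\le\rho e,\quad x\ge0. \tag{2.2}$$

ASSUMPTION 1. The optimal value of (2.2) is 1.

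This only normalizes $\lambda$. Fix any optimal plan $x^*$, and put $\rho_k=(Ax^*)_k\le1$. For $z\in\mathbb R^r$ define
$$\mu_i(z)=\min_{j\in J_i}\langle A_j,z\rangle,\qquad G(z)=\langle e,z\rangle-\sum_i\lambda_i\mu_i(z). \tag{2.3}$$
The dual of (2.2) maximizes $\sum_i\lambda_i\mu_i(\pi)$ over probability vectors $\pi$. Hence $G$ is the *duality gap*, and the optimal dual solutions form the nonempty polytope
$$\mathcal P=\{\pi\ge0:\ |\pi|=1,\ G(\pi)=0\}.$$
We shall use the two cones
$$\mathcal O=\{z\ge0:\ z_k=0\text{ whenever }\rho_k<1\},\qquad \mathcal C=\{z\ge0:\ G(z)=0\}.$$
The identity
$$G(z)=\langle z,e-Ax^*\rangle+\max\{\langle z,A(x^*-y)\rangle:\ y\ge0,\ Ry=\lambda\} \tag{2.4}$$
shows that $\mathcal C\subset\mathcal O$, and that $G$ is nonnegative on the linear span of $\mathcal O$. Let $d=\dim\mathcal C=1+\dim\mathcal P$.

If the network is written in terms of buffers and activities, as in [13], the optimal $\pi$ are the same, because for fixed $\pi$ the dual is a cheapest route problem. Under Assumptions 1 and 3 of that paper, its equation (2.9) makes the optimal $\mu$ and $\pi$ linear functions of each other. Our $d$ is then its workload dimension. Neither of those assumptions is needed here.

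Now take $\varepsilon\in(0,1)$ and $\kappa\in[0,1]$. Type $i$ customers arrive in a Poisson stream of rate $(1-\varepsilon)\lambda_i$, and each is informed with probability $\kappa$. An uninformed customer takes route $j\in J_i$ with probability $x_j^*/\lambda_i$. An informed customer takes a route $j\in J_i$ that minimizes
$$\sum_kA_{kj}(Q_k+1), \tag{2.5}$$
where $Q_k$ is the number of customers now at server $k$. Ties are broken by any fixed function of $Q$. Under either discipline, (2.5) is the expected sojourn time of a customer who finds the current queue lengths at every visit. All the random primitives are independent.

Let $N_c$ be the number of class $c$ customers. These numbers, together with the order of the classes in each FIFO queue, form a Markov chain. It is irreducible on the states reachable from the empty state. When $\kappa=0$ the stationary queue lengths are independent and geometric [18].

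Consider a sequence of systems in which
$$\varepsilon\to0,\qquad\kappa\to0,\qquad\kappa/\varepsilon\to\beta\in[0,\infty]. \tag{2.6}$$
Define
$$\begin{aligned}
\mathcal S&=\mathcal O,&\Psi(z)&=\langle e,z\rangle+\beta G(z)&&\text{if }\beta<\infty,\\
\mathcal S&=\mathcal C,&\Psi(z)&=\langle e,z\rangle&&\text{if }\beta=\infty.
\end{aligned} \tag{2.7}$$

THEOREM 1. *Let the network be as above, and suppose that Assumption 1 and (2.6) hold. All systems sufficiently far along the sequence are positive recurrent. Under their stationary distributions, $\varepsilon Q$ converges in distribution, and with all moments, to a random vector $Z$. The density of $Z$ with respect to Lebesgue measure on the span of $\mathcal S$ is proportional to*
$$\exp\{-\Psi(z)\}\,1_{\mathcal S}(z). \tag{2.8}$$

Writing $z=s\pi$ with $\pi\in\mathcal P$ turns Lebesgue measure on $\mathcal C$ into a multiple of $s^{d-1}ds\,d\pi$. This gives the following.

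COROLLARY. *Under the hypotheses of Theorem 1, with $\beta=\infty$, the stationary variables $\varepsilon|Q|$ and $Q/|Q|$ converge jointly to independent limits. The first is gamma with shape $d$ and scale 1, and the second is uniform on $\mathcal P$. Moreover, $\varepsilon EQ$ converges to $d$ times the centroid of $\mathcal P$.*

This limit does not depend on which optimal plan $x^*$ is used, or on the order in which routes visit their servers. Because the sequence in (2.6) is arbitrary, a diagonal argument also gives, for each fixed network,
$$\lim_{\kappa\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \bigl|\varepsilon E|Q|-d\bigr|=0. \tag{2.9}$$

Sections 3–6 prove Theorem 1. The letter $C$ denotes finite constants that do not change along the sequence.

**3. Workload and its two cones.** Put $y_j(t)=\lambda_i$ if $j$ is the route that an informed type $i$ customer would take at time $t$, and $y_j(t)=0$ for the other $j\in J_i$. Let $\sigma_c(t)$ be the fraction of its server's effort that class $c$ receives. The chain has finitely many kinds of jumps: uninformed arrivals, informed arrivals, and service completions with a specified next class or departure. Their intensities are
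$$(1-\varepsilon)(1-\kappa)x_j^*,\qquad(1-\varepsilon)\kappa y_j(t),\qquad P_{cc'}\sigma_c(t)/m_c,$$
which are uniformly bounded.

Subtract from each of these counting processes its integrated intensity. Let $\omega(s,t)$ be one plus the largest oscillation over $[s,t]$ of the resulting martingales. The Burkholder–Davis–Gundy inequality gives, for all initial states and $p\ge1$,
$$\|\omega(0,T)\|_{L^p}\le C_p(1+\sqrt T). \tag{3.1}$$

Let $V=WN$, and let $I_k(t)$ be the cumulative idleness of server $k$. By (2.1),
$$V(t)=V(0)+\xi(t)+I(t)+\int_0^t\bigl[(1-\varepsilon)(Ax^*-e)+(1-\varepsilon)\kappa A(y-x^*)-\varepsilon e\bigr]ds, \tag{3.2}$$
where $\xi$ is a fixed linear combination of the martingales.

The nominal flow rates $\alpha_c$ solve
$$\alpha_c=\alpha_c^0+\sum_{c'}\alpha_{c'}P_{c'c},\qquad\text{where }\alpha^0_c=\sum_{j:c(j)=c}x_j^*.$$
The sum of $\alpha_cm_c$ over the classes at server $k$ is $\rho_k$. Define
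$$(\Delta z)_c=\alpha_cm_cz_{k(c)},\qquad B=W\Delta. \tag{3.3}$$
Thus $V=BQ$ when $N=\Delta Q$. At nominal intensities the covariance rate of $\xi$ is
$$\Gamma=\sum_c\alpha_c^0W_cW_c^{\mathsf T}+\sum_{c,c'}\alpha_cP_{cc'}(W_{c'}-W_c)(W_{c'}-W_c)^{\mathsf T}, \tag{3.4}$$
where the second sum includes $c'=0$.

PROPOSITION 1. *$\Gamma=B+B^{\mathsf T}$, and this matrix is positive definite on the span of $\mathcal O$.*

PROOF. Put $w_c=\langle W_c,z\rangle$. Expanding the squares in (3.4), and using the flow equations and (2.1), gives
$$\langle z,\Gamma z\rangle=2\sum_c\alpha_cw_c\Bigl(w_c-\sum_{c'}P_{cc'}w_{c'}\Bigr)=2\sum_c\alpha_cm_cz_{k(c)}w_c=2\langle z,Bz\rangle.$$
Suppose that this is zero. By (3.4), $w_c=0$ when $\alpha_c^0>0$, and $w_{c'}=w_c$ when $\alpha_cP_{cc'}>0$. Hence $w_c=0$ whenever $\alpha_c>0$. By (2.1), $z_k=0$ whenever $\rho_k>0$. □

In the rest of this section $\mathcal S$ may be either of the two cones, whatever the value of $\beta$. Let $\mathcal L$ be its span, $\Pi$ the orthogonal projection onto $\mathcal L$, and $B_{\mathcal S}$ the restriction of $\Pi B$ to $\mathcal L$. By Proposition 1, $B_{\mathcal S}$ has a positive definite symmetric part.

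Put $\bar A_i=\lambda_i^{-1}\sum_{j\in J_i}x_j^*A_j$. We attach to $\mathcal S$ a list of vectors $\nu_h$. For $\mathcal O$ these are the vectors $\Pi e_k$. For $\mathcal C$ they are the $\Pi e_k$ together with the vectors $\Pi(A_j-\bar A_i)$, $j\in J_i$. Zero vectors are deleted from the list. By (2.4),
$$\mathcal S=\{z\in\mathcal L:\ \langle\nu_h,z\rangle\ge0\text{ for all }h\}.$$
The $\nu_h$ span $\mathcal L$, and all these inequalities are strict at a relative interior point of $\mathcal S$. So no nontrivial nonnegative combination of the $\nu_h$ is zero. Consequently the matrix
$$\Theta_{hh'}=\langle\nu_h,B_{\mathcal S}^{-1}\nu_{h'}\rangle \tag{3.5}$$
satisfies $\langle u,\Theta u\rangle>0$ for all nonzero $u\ge0$. By the theorem of the alternative, $\Theta$ and $\Theta^{\mathsf T}$ are *completely-S*: each principal submatrix maps some positive vector to a positive vector.

PROPOSITION 2. *On a compact interval let $z$ and $\zeta$ be right continuous with left limits, with values in $\mathcal S$ and $\mathcal L$ respectively. Suppose that $B_{\mathcal S}z=\zeta+\sum_h\nu_hU_h$, where $U_h$ is continuous, nonnegative and nondecreasing, and increases only when $\langle\nu_h,z\rangle\le\delta$. Then*
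$$\operatorname{Osc}(z)+\operatorname{Osc}(U)\le C(\operatorname{Osc}(\zeta)+\delta).$$

PROOF. Theorem 5.1 of Williams [26] gives this inequality for $w=\zeta'+\Theta U\ge0$ in an orthant, when $\Theta$ is completely-S and $U_h$ increases only while $w_h\le\delta$. Apply it with $w_h=\langle\nu_h,z\rangle$ and $\zeta'_h=\langle\nu_h,B_{\mathcal S}^{-1}\zeta\rangle$. □

Let $Q^{\mathcal S}$ be the Euclidean projection of $Q$ onto $\mathcal S$, and measure the failure of collapse by
$$\delta_{\mathcal S}=|N-\Delta Q|+|Q-Q^{\mathcal S}|.$$
The components of $N-\Delta Q$ at server $k$ sum to $(1-\rho_k)Q_k$, so $\delta_{\mathcal O}\le C|N-\Delta Q|$. Since $\Pi(Ax^*-e)=0$, projecting (3.2) gives
$$B_{\mathcal S}Q^{\mathcal S}(t)=\Pi V(0)+\Pi\xi(t)-\int_0^tb_{\mathcal S}\,ds+\sum_h\nu_hU_h(t)+O(\delta_{\mathcal S}(t)), \tag{3.6}$$
where
$$b_{\mathcal O}=\Pi[\varepsilon e+(1-\varepsilon)\kappa A(x^*-y)],\qquad b_{\mathcal C}=\varepsilon\Pi e.$$

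In (3.6) the process $U_h$ attached to $\Pi e_k$ is $I_k$, which increases only when $Q_k=0$. The process attached to $\Pi(A_j-\bar A_i)$ is $(1-\varepsilon)\kappa\int_0^ty_j\,ds$, which by (2.5) increases only when $\langle A_j-\bar A_i,Q+e\rangle\le0$. In both cases $U_h$ increases only when $\langle\nu_h,Q^{\mathcal S}\rangle\le C(1+\delta_{\mathcal S})$. Proposition 2 therefore gives
$$\operatorname{Osc}(Q,[s,t])+\operatorname{Osc}(U,[s,t])\le C\Bigl(\omega(s,t)+\int_s^t|b_{\mathcal S}|+\sup_{[s,t]}\delta_{\mathcal S}\Bigr). \tag{3.7}$$

The next result describes limits of (3.6) in which the noise disappears.

PROPOSITION 3. *Let $F$ be convex and positively homogeneous on $\mathcal L$, and nonnegative on $\mathcal S$. Let $z$ and $U$ be Lipschitz, with $z(t)\in\mathcal S$, and let $U_h$ be nondecreasing and increase only when $\langle\nu_h,z\rangle=0$. Suppose that almost everywhere*
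$$B_{\mathcal S}z'=-b+\sum_h\nu_hU_h',\qquad b(t)\in\partial F(z(t)).$$
*Then $F(z)$ is nonincreasing. There is a constant $\gamma_0>0$, depending only on $B_{\mathcal S}$, such that $F(z)'\le-\gamma_0F(z)^2/|z|^2$ almost everywhere on $\{z\ne0\}$.*

PROOF. Fix $t$ where the equation holds and all the derivatives exist. We have $F(z(s))\ge\langle b(t),z(s)\rangle$ for all $s$, with equality at $s=t$. Thus $F(z)'=\langle b,z'\rangle$ at $t$. If $U_h'(t)>0$, then the nonnegative function $\langle\nu_h,z\rangle$ vanishes at $t$, and so does its derivative. Taking the inner product of the equation with $z'$, and then with $z$, gives
$$F(z)'=-\langle z',Bz'\rangle,\qquad F(z)=-\langle z,Bz'\rangle\le C|z||z'|.$$
Now use Proposition 1. □

We shall verify the subgradient condition as follows. Suppose that $Q$, rescaled in time and divided by a factor tending to infinity, converges locally uniformly to a continuous path $z$ in $\mathcal O$. Suppose also that the correspondingly rescaled $y$ converges weakly. A route that is not cheapest at $z(t)$ is eventually unused by informed customers near time $t$. So the limit of $y$ attains the maximum in (2.4) almost everywhere. On the span of $\mathcal O$ this means that
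$$\Pi A(x^*-y(t))\in\partial G(z(t)). \tag{3.8}$$

**4. A balanced fluid model and state space collapse.** A *fluid solution* on $(-\infty,0]$ consists of Lipschitz class contents $n_c\ge0$, with server totals $q_k$, and bounded inflow and outflow rates $u_c,v_c\ge0$. Almost everywhere they satisfy
$$n_c'=u_c-v_c,\qquad u_c=\alpha_c^0+\sum_{c'}v_{c'}P_{c'c},\qquad\sum_{c\text{ at }k}m_cv_c=1\ \text{ if }q_k>0. \tag{4.1}$$
At a PS server we require $v_c=n_c/(m_cq_k)$ when $q_k>0$. At a FIFO server, let $D_k$ be a primitive of the total outflow rate. We require measurable functions $f_c\ge0$, summing to one over the classes at $k$, such that
$$v_c=f_c(D_k)D_k',\qquad n_c=\int_{D_k}^{D_k+q_k}f_c(x)\,dx. \tag{4.2}$$
Here $f_c(x)$ is the proportion of class $c$ at position $x$ in the stream passing through the server. Under either discipline, $u_c=v_c$ almost everywhere on $\{q_k=0\}$.

The following is a version of Bramson's convergence theorems [2, 3]. We give a proof because the two disciplines may be mixed, and because some classes may have no nominal flow.

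PROPOSITION 4. *A fluid solution with bounded contents on $(-\infty,0]$ satisfies $n(0)=\Delta q(0)$.*

PROOF. When discussing a FIFO server we write $m$ for its common mean and $u$ for its total inflow rate. The fluid present there at time $t$ is served during $[t,t+mq_k(t)]$, an interval of bounded length.

*Classes with $\alpha_c=0$.* No flow enters this set of classes from outside it. For $c$ in the set, let $g_c\ge1$ be the expected number of remaining services within the set. Then $\sum g_cn_c$ has derivative $-\sum v_c$, so these $v_c$ are integrable. At a PS server $n_c\le Cv_c$. At a FIFO server $n_c(t)\le\int_t^{t+C}v_c$ for $t\le-C$. So $\sum g_cn_c$ is nonnegative, nonincreasing and integrable near $-\infty$. It is therefore zero, and we discard these classes.

*Lower bounds.* Suppose that $u_c\ge\eta>0$ almost everywhere. At a PS server, for small $\theta>0$, the function $n_c-\theta q_k$ has derivative at least $\eta/2$ wherever it is negative. Being bounded on $(-\infty,0]$, it is never negative. At a FIFO server $u_c=f_c(D_k+q_k)u$, so $f_c\ge\eta/C$ at almost all positions up to $D_k(0)+q_k(0)$. In both cases $v_c$ is bounded away from zero. Induction from the entry classes gives these bounds for every class.

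*Entropy.* For a probability vector $f$ on the classes at $k$, put
$$\mathcal H_k(f)=\sum_{c\text{ at }k}f_c\log\frac{f_c}{\alpha_cm_c}.$$
Since $\rho_k\le1$, this is nonnegative, and it vanishes only if $f_c=\alpha_cm_c$ for all these $c$. Define
$$H_k=q_k\mathcal H_k(n/q_k)\ \text{ at a PS server},\qquad H_k=\int_{D_k}^{D_k+q_k}\mathcal H_k(f(x))\,dx\ \text{ at a FIFO server},$$
with $H_k=0$ when $q_k=0$. These functions are nonnegative and bounded. They are also Lipschitz, which in the PS case follows from the bound $n_c\ge\theta q_k$.

Let $\varphi(x)=x\log x-x+1$, which is strongly convex on bounded intervals, and put
$$S_k=\sum_{c\text{ at }k}\alpha_c[\varphi(u_c/\alpha_c)-\varphi(v_c/\alpha_c)].$$
Almost everywhere on $\{q_k=0\}$ we have $H_k'=S_k=0$. On $\{q_k>0\}$, differentiation gives, for some $\gamma_1>0$,
$$H_k'=\sum_c(u_c-v_c)\log(v_c/\alpha_c)\le S_k-\gamma_1\sum_c(u_c-v_c)^2$$
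at a PS server, and
$$H_k'=\sum_cu_c\log\frac{u_c}{\alpha_cmu}-\sum_cv_c\log\frac{v_c}{\alpha_c}=S_k-\frac{\varphi(mu)}m\le S_k-\gamma_1(q_k')^2$$
at a FIFO server. The sums are over the classes at $k$.

By (4.1), $u_c/\alpha_c$ is a convex combination of 1 and the ratios $v_{c'}/\alpha_{c'}$, the latter having weights $\alpha_{c'}P_{c'c}/\alpha_c$. Strong convexity gives, after decreasing $\gamma_1$ if necessary,
$$\sum_kS_k\le-\sum_c\alpha_cP_{c0}\,\varphi\Bigl(\frac{v_c}{\alpha_c}\Bigr)-\gamma_1\sum_{c',c}\alpha_{c'}P_{c'c}\Bigl(\frac{v_{c'}}{\alpha_{c'}}-\frac{u_c}{\alpha_c}\Bigr)^2.$$
Hence $H=\sum_kH_k$ is nonincreasing. Since it is bounded, the following functions belong to $L^2(-\infty,0]$:

(a) $v_c-\alpha_c$, if $P_{c0}>0$;

(b) $v_{c'}/\alpha_{c'}-u_c/\alpha_c$, if $P_{c'c}>0$;

(c) $u_c-v_c$ at a PS server, and $q_k'$ at a FIFO server.

*Working back from the exits.* We claim that $v_c-\alpha_c\in L^2$ implies $u_c-\alpha_c\in L^2$. At a PS server this follows from (c). At a FIFO server only the set $\{q_k>0\}$ matters, and there
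$$u_c-\alpha_c=\bigl(f_c(D_k+q_k)-\alpha_cm\bigr)u+\alpha_cmq_k'.$$
The bounded function $\int_{D_k}^{D_k+q_k}(f_c-\alpha_cm)^2dx$ has derivative
$$\bigl(f_c(D_k+q_k)-\alpha_cm\bigr)^2u-m(v_c-\alpha_c)^2$$
on that set, and derivative zero almost everywhere off it. So the first term of the derivative is integrable over the set. With (c) and the boundedness of $u$, this proves the claim.

Every class leads to an exit. Hence (a), (b) and the claim show that $v-\alpha\in L^2$. At a PS server,
$$H_k=\sum_c n_c\log(v_c/\alpha_c)\le C|v-\alpha|.$$
At a FIFO server, for $t\le-C$,
$$H_k(t)=\int_t^{t+mq_k(t)}\sum_cv_c\log(v_c/\alpha_c)\,ds\le C\int_t^{t+C}|v-\alpha|\,ds.$$
So $H$ is square integrable near $-\infty$. Being nonnegative and nonincreasing, it vanishes. Finally, $H(0)=0$ implies $n(0)=\Delta q(0)$. □

From now on (2.6) is in force and $\mathcal S$ is given by (2.7). The next statement is deterministic, and it applies along any subsequence.

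PROPOSITION 5. *For each system choose a sample path, a time $t$ and a scale $K$, with $K\to\infty$. Put $\tau=K$ if $\beta<\infty$ and $\tau=K/\kappa$ if $\beta=\infty$. Suppose that*

(i) *$\sup_{[0,t]}|Q|=O(K)$;*

(ii) *$\omega((t-L\tau)^+,t)=o(K)$ for every fixed $L$;*

(iii) *either $t/\tau\to\infty$ or $|Q(0)|=o(K)$.*

*Then $\delta_{\mathcal S}(t)=o(K)$.*

PROOF. It suffices to find, within any subsequence, a further subsequence on which the conclusion holds.

First suppose that (i)–(iii) hold with $\tau=K$, whatever the value of $\beta$. Consider $N(t+Ks)/K$ for $-t/K\le s\le0$. Rescale the counting processes in the same way, after centering them at time $t$. Their intensities are bounded, so (ii) gives Lipschitz limits, locally uniformly along a subsequence. The limits satisfy (4.1), because $\varepsilon,\kappa\to0$. They satisfy the PS equation because $\sigma_c=N_c/Q_k$.

At a FIFO server, number the visits in order of arrival, beginning with the customers initially present. Count the class $c$ visits as a function of position in this list. After centering and rescaling, these counts also have Lipschitz limits along a subsequence, and their derivatives $f_c$ satisfy (4.2).

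If $t/K$ has a finite limit, the limiting network starts empty by (iii). We then extend it to earlier times by $n=0$ and $u=v=\alpha$. In either case we have a bounded fluid solution on $(-\infty,0]$, and Proposition 4 gives $\delta_{\mathcal O}(t)=o(K)$. This settles the case $\beta<\infty$.

Now let $\beta=\infty$. Since $K=o(\tau)$, the preceding argument applies to any choice of times in $[(t-L\tau)^+,t]$. Thus $\delta_{\mathcal O}=o(K)$ uniformly on that interval. We also have $|b_{\mathcal O}|\tau=O(K)$. By (3.7) for the cone $\mathcal O$, the paths $Q(t+\tau s)/K$ and the rescaled increments of $U$ have Lipschitz limits along a subsequence. Call the first limit $z$. It is bounded and lies in $\mathcal O$.

Since $\varepsilon/\kappa\to0$, equations (3.6) and (3.8) show that $z$ satisfies the hypotheses of Proposition 3 on $\mathcal O$, with $F=G$. If its time interval is bounded, $z$ starts at zero, and so $G(z(0))=0$. If the interval is $(-\infty,0]$ and $G(z(0))>0$, then $G(z(s))\ge G(z(0))$ for all $s\le0$. Its derivative is then at most a negative constant, which contradicts boundedness. Thus $z(0)\in\mathcal C$, and $\delta_{\mathcal C}(t)=o(K)$. □

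**5. Bounds on the stationary queue lengths.** Proposition 5 places no upper bound on the scale $K$. It therefore yields an estimate valid for all initial states.

PROPOSITION 6. *There is a constant $C$ such that, in all systems sufficiently far along the sequence, every sample path satisfies*
$$\sup_{[0,T]}|Q|\le C\bigl(|Q(0)|+\omega(0,T)+\varepsilon T\bigr)\qquad\text{for all }T\ge0. \tag{5.1}$$

PROOF. Suppose not. Along a subsequence there are then paths and times $T$ for which $K=\sup_{[0,T]}|Q|$ satisfies
$$|Q(0)|+\omega(0,T)+\varepsilon T=o(K).$$
Since $\omega\ge1$, we have $K\to\infty$. Proposition 5 applies to every choice of $t\le T$, so $\sup_{[0,T]}\delta_{\mathcal S}=o(K)$. For the cone in (2.7) we have $|b_{\mathcal S}|\le C\varepsilon$. Now (3.7) gives $K=o(K)$, a contradiction. □

PROPOSITION 7. *All systems sufficiently far along the sequence are positive recurrent. For every $p\ge1$ their stationary distributions satisfy $\limsup E|\varepsilon Q|^p<\infty$.*

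PROOF. We first find a constant $s_0$ with the following property. Along any subsequence, if $\varepsilon K\to\infty$ and $|Q(0)|\le K$, then
$$|Q(s_0K/\varepsilon)|/K\to0\qquad\text{in every }L^p. \tag{5.2}$$
Put $T=s_0K/\varepsilon$. By (3.1), $\omega(0,T)/K\to0$ in every $L^p$. By (5.1), $\sup_{[0,T]}|Q|/K$ is bounded in every $L^p$. It is therefore enough to prove that $|Q(T)|=o(K)$ along paths with $\omega(0,T)=o(K)$.

For such paths, Proposition 5 gives $\delta_{\mathcal S}(sK/\varepsilon)=o(K)$ uniformly on compact subsets of $0<s\le s_0$, because $\tau=o(K/\varepsilon)$. By (3.7), a subsequence of $Q(sK/\varepsilon)/K$ converges there to a Lipschitz path $z$. By (3.6) and (3.8), Proposition 3 applies to $z$ with $F=\Psi$.

On $\mathcal S$ we have $|z|\le\Psi(z)\le C|z|$. So $\Psi(z)$ decreases at rate at least $\gamma_0$ until it reaches zero, where it stays. By (5.1), $|z(0+)|$ is bounded by a constant that does not depend on $s_0$. A sufficiently large $s_0$ thus gives $z(s_0)=0$, which proves (5.2).

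Now fix $p$. By (5.2), (5.1) and (3.1), there is a constant $L\ge1$ such that, sufficiently far along the sequence,
$$E|Q(s_0K/\varepsilon)|^{p+1}\le\tfrac12K^{p+1},\qquad E\sup_{[0,s_0K/\varepsilon]}|Q|^p\le CK^p \tag{5.3}$$
whenever $K\ge\max(|Q(0)|,L/\varepsilon)$. Start the network empty, and define
$$T_0=0,\qquad K_l=\max(|Q(T_l)|,L/\varepsilon),\qquad T_{l+1}=T_l+s_0K_l/\varepsilon.$$
The strong Markov property and (5.3) give $EK_{l+1}^{p+1}\le\frac12EK_l^{p+1}+(L/\varepsilon)^{p+1}$. Hence $EK_l^{p+1}\le2(L/\varepsilon)^{p+1}$ for all $l$, and
$$E\int_0^{T_l}|Q|^p\,dt\le Cl\varepsilon^{-p-2}.$$
Since $T_l\ge ls_0L/\varepsilon^2$, it follows that
$$\limsup_{t\to\infty}\frac1tE\int_0^t|Q|^p\,ds\le C\varepsilon^{-p}.$$
The chain is irreducible and has finitely many states of each population size. So it is positive recurrent, and its stationary distribution satisfies the same bound. □

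**6. A Brownian model with an explicit stationary distribution.** On $\mathcal L$ the function $\Psi$ is piecewise linear. Its gradient is bounded, and is locally constant off the *tie hyperplanes*
$$\{z\in\mathcal L:\langle A_j-A_{j'},z\rangle=0\},\qquad\text{where }\Pi(A_j-A_{j'})\ne0.$$
Extend the gradient to these hyperplanes as a bounded Borel function. Our Brownian model is
$$B_{\mathcal S}Z(t)=B_{\mathcal S}Z(0)+X(t)-\int_0^t\nabla\Psi(Z)\,ds+\sum_h\nu_hU_h(t). \tag{6.1}$$
Here $X$ is a driftless Brownian motion in $\mathcal L$, relative to some filtration, with covariance $B_{\mathcal S}+B_{\mathcal S}^{\mathsf T}$. The processes $Z$ and $U$ are continuous and adapted, and $Z(t)\in\mathcal S$. Each $U_h$ is nondecreasing, starts at zero, and increases only when $\langle\nu_h,Z\rangle=0$.

We shall repeatedly use the following consequence of the occupation time formula.

(6.2) A continuous semimartingale in $\mathcal L$ whose martingale part is a nondegenerate Brownian motion spends zero time on any given hyperplane.

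PROPOSITION 8. *Equation (6.1) has a solution with $Z$ stationary. In every such solution $Z(0)$ has the density (2.8).*

PROOF. *Uniqueness.* First omit the drift from (6.1). Each $\nu_h$ is a nonnegative combination of inward facet normals of $\mathcal S$. If $z\in\mathcal S$ and $\langle\nu_h,z\rangle=0$, then $z$ lies on every facet that has a positive coefficient in this combination. So $Z$ is a semimartingale reflecting Brownian motion in $\mathcal S$, with direction of reflection $B_{\mathcal S}^{-1}\nu$ on the facet with normal $\nu$.

Dai and Williams [10, Theorem 1.3] prove that such a process exists from each starting point, is unique in law, and is a Feller strong Markov process, under the following two conditions. For the facets containing any given boundary point:

- some positive combination of their reflection directions has positive inner product with each of their normals;
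- some positive combination of their normals has positive inner product with each of their reflection directions.

Both conditions hold because the matrix (3.5) and its transpose are completely-S.

By (6.2), $X=\int1\{Z\in\operatorname{int}\mathcal S\}B_{\mathcal S}\,dZ$ is a functional of $Z$. Girsanov's theorem therefore extends existence and uniqueness in law to (6.1). On bounded time intervals the laws with and without drift are equivalent.

For (6.1), define the Markov kernel
$$\mathcal K(z,E)=\int_0^1P_z(Z(t)\in E)\,dt.$$
This is positive for every $z$ and every $E\subset\mathcal S$ of positive Lebesgue measure. Indeed, the driftless process is in the interior at almost all times. From there it moves as a nondegenerate Brownian motion until it meets the boundary, and the killed transition density is positive throughout the interior.

The marginal law of a stationary solution is invariant for $\mathcal K$. If there were two such laws, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. That is impossible, since each would charge every set of positive Lebesgue measure.

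*Existence.* For $l\ge1$, let $\widetilde\Psi_l$ be the convolution of $\Psi$ with a smooth symmetric probability density on $\mathcal L$, supported within distance $1/l$ of the origin. Put
$$\Psi_l(z)=\widetilde\Psi_l(z)+l\sum_h(\langle\nu_h,z\rangle^-)^2,\qquad\chi(z)=\max_h\langle\nu_h,z\rangle^-.$$
We have $\widetilde\Psi_l\ge\langle e,\cdot\rangle$. Each coordinate $z_k$ either vanishes on $\mathcal L$ or is one of the functions $\langle\nu_h,z\rangle$. It follows that
$$\Psi_l(z)\ge|z|-2r+\tfrac12l\chi(z)^2. \tag{6.3}$$
By dominated convergence, the probability measures with densities proportional to $\exp(-\Psi_l)$ converge to (2.8). By (6.3), under these measures $E\chi^p=O(l^{-p/2})$ for each $p>0$.

The equation $B_{\mathcal S}\,dZ^l=dX-\nabla\Psi_l(Z^l)\,dt$ on $\mathcal L$ has Lipschitz coefficients. Since the covariance of $X$ is $B_{\mathcal S}+B_{\mathcal S}^{\mathsf T}$, its generator is
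$$\mathcal A_lf=\exp(\Psi_l)\operatorname{div}\bigl(\exp(-\Psi_l)B_{\mathcal S}^{-\mathsf T}\nabla f\bigr).$$
Thus $\int\mathcal A_lf\exp(-\Psi_l)\,dz=0$ for smooth $f$ of compact support. For a well-posed martingale problem this identity implies invariance, by Echeverría's theorem [11, Theorem 4.9.17]. Take $Z^l$ stationary with this invariant law.

Apply Itô's formula to $f=\sum_h(\langle\nu_h,z\rangle^-)^4$. We have
$$|\nabla f|\le C\chi^3,\qquad|\mathcal A_lf|\le C(\chi^2+\chi^3+l\chi^4).$$
Hence $Ef$, $E|\nabla f|^2$ and $E|\mathcal A_lf|$ all tend to zero. By Doob's inequality, $\sup_{t\le T}\chi(Z^l(t))\to0$ in probability for each $T$. Since $\mathcal S$ is polyhedral, the distance from $Z^l$ to $\mathcal S$ is at most $C\chi(Z^l)$.

Now apply Proposition 2 to the projection of $Z^l$ onto $\mathcal S$, with $U^l_h=2l\int\langle\nu_h,Z^l\rangle^-dt$. The gradients of $\widetilde\Psi_l$ are uniformly bounded, so
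$$\Bigl(Z^l,\ X,\ U^l,\ \int\nabla\widetilde\Psi_l(Z^l)\,dt\Bigr)$$
is tight with continuous limits. In any limit, $X$ is a Brownian motion for the joint filtration, and $U_h$ increases only where $\langle\nu_h,Z\rangle=0$. By (6.2) and dominated convergence, the last component is $\int\nabla\Psi(Z)\,dt$. The limit is thus a stationary solution of (6.1) with marginal density (2.8). □

PROOF OF THEOREM 1. By Proposition 7 we may take the networks to be stationary, and $\varepsilon Q(0)$ is tight. Multiply every process by $\varepsilon$ and replace $t$ by $t/\varepsilon^2$. The rescaled martingales have jumps of size $O(\varepsilon)$ and predictable quadratic variations with bounded derivatives. They are therefore tight with continuous limits. By (5.1), $\sup_{t\le T}\varepsilon|Q(t/\varepsilon^2)|$ is tight.

We next show that
$$\sup_{1\le t\le T}\varepsilon\,\delta_{\mathcal S}(t/\varepsilon^2)\to0\qquad\text{in probability}. \tag{6.4}$$
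Take $K=1/\varepsilon$, so that $\tau=o(\varepsilon^{-2})$ in Proposition 5. Choose $\tau'$ with $\tau\ll\tau'\ll\varepsilon^{-2}$. The maximum of $\varepsilon\omega$ over subintervals of $[0,T/\varepsilon^2]$ of length $\tau'$ tends to zero in probability. If (6.4) failed, we could therefore select paths and times, along a subsequence, that satisfy (i)–(iii) of Proposition 5 and violate its conclusion. So (6.4) holds. By stationarity it holds on $[0,T]$ as well.

The balance equations for the classes are
$$N_c(t)-N_c(0)=\alpha_c^0t+\int_0^t\Bigl(\sum_{c'}\frac{\sigma_{c'}}{m_{c'}}P_{c'c}-\frac{\sigma_c}{m_c}\Bigr)ds+O\bigl((\varepsilon+\kappa)t+\omega(0,t)\bigr).$$
They show that $\varepsilon^2\int_0^{t/\varepsilon^2}(\sigma_c/m_c)\,ds\to\alpha_ct$ in probability. The martingale central limit theorem and Proposition 1 now give $\varepsilon\Pi\xi(\cdot/\varepsilon^2)\Rightarrow X$, with the covariance required in (6.1).

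By (3.7) and (6.4), the rescaled versions of $Q$, $\Pi\xi$, $U$ and $\int b_{\mathcal S}$ are jointly tight with continuous limits. Pass to a convergent subsequence, and call the first limit $Z$. The moment bounds (3.1) preserve the martingale property, so $X$ is a Brownian motion for the joint filtration. Equation (3.6) passes to the limit, as does the condition on the increase of $U_h$.

It remains to identify the drift. If $\beta=\infty$, then $b_{\mathcal S}/\varepsilon=\Pi e=\nabla\Psi$. If $\beta<\infty$, use an almost sure representation of the convergence, and take a time at which $Z$ is off the tie hyperplanes. All the cheapest routes of a given type then have the same projection $\Pi A_j$, and informed customers eventually choose among those routes. Hence $b_{\mathcal S}/\varepsilon\to\nabla\Psi(Z)$ at that time. By (6.2) this covers almost all times.

Thus $Z$ is a stationary solution of (6.1), and Proposition 8 identifies its marginal law. The subsequence was arbitrary, so $\varepsilon Q$ converges in distribution. Proposition 7 gives convergence of all moments. □

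**7. Parallel servers and the example of Laws.** Consider first $r$ parallel servers of unit rate, and one customer type with $\lambda=r$. Here $G(z)=\sum_k(z_k-\min_lz_l)$, and $d=1$. For finite $\beta$, (2.8) makes the shortest queue exponential with rate $r$. The excesses of the other queues over it are independent exponentials with rate $1+\beta$. Hence
$$\varepsilon E|Q|\to1+\frac{r-1}{1+\beta}.$$
This is the regime studied in [24, 1]. The formula shows the passage from $r$ separate queues to one pooled queue.

Next consider the $2\times3$ network of Laws, described in Section 7 of [13]. Six servers of unit rate form an array. Type 1 customers traverse either row, and type 2 customers traverse any column. The nominal rates are positive and satisfy $\lambda_1/2+\lambda_2/3=1$. A probability vector $\pi$ is dual optimal exactly when its row sums are equal and its column sums are equal. So
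$$\mathcal P=\bigl\{\pi\ge0:\ \pi_1+\pi_2+\pi_3=\tfrac12,\ \ \pi_k+\pi_{k+3}=\tfrac13\text{ for }k=1,2,3\bigr\}.$$
This is a regular hexagon. Its vertices are the six basic solutions listed in [13], of which three are chosen there to represent workload.

Under static routing, $\varepsilon|Q|$ is asymptotically gamma with shape 6. When $\varepsilon\ll\kappa\ll1$ it is asymptotically gamma with shape 3, and $Q/|Q|$ becomes uniform on the hexagon. All six vertices play the same role. The centroid has equal coordinates, so a vanishing proportion of informed customers asymptotically halves the mean queue at every server.

For the corresponding $n\times n$ array, $n\mathcal P$ is the set of doubly stochastic matrices. When $\varepsilon\ll\kappa\ll1$, the array $nQ/|Q|$ therefore converges to a uniformly distributed doubly stochastic matrix, and $\varepsilon E|Q|\to(n-1)^2+1$.

**8. An example with a fixed informed fraction.** By (2.9), a small fixed value of $\kappa$ gives nearly all the benefit of pooling in a given network. We now show that no positive value is safe for all networks.

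Fix $\kappa\in(0,1]$ and put $\gamma=\kappa/40$. There are two PS servers and one customer type, with $\lambda=1$ and four routes:

- Route 1 visits server 1 with mean requirement $1/2$, and then server 2 with mean $3/2$.
- Route 2 visits server 2 with mean $1/2$, and then server 1 with mean $3/2$.
- Routes 3 and 4 are single visits, to servers 2 and 1 respectively, with mean $2+\gamma$.

Thus
$$A=\begin{bmatrix}1/2&3/2&0&2+\gamma\\3/2&1/2&2+\gamma&0\end{bmatrix}.$$
The static planning problem has value 1 and the unique solution $x^*=(\frac12,\frac12,0,0)$, which loads both servers fully. The unique dual solution is $\pi=(\frac12,\frac12)$, so $d=1$.

An informed customer choosing between routes 1 and 2 makes its short visit to the longer queue. Since the short visit comes first, the immediate effect is to increase the imbalance. The proof below shows that the imbalance cannot then stay small enough for the wasteful routes 3 and 4 to be avoided.

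THEOREM 2. *For each $\kappa\in(0,1]$, the network just described, with informed fraction $\kappa$, has no stationary distribution for any sufficiently small $\varepsilon>0$.*

PROOF. Suppose that stationary distributions exist along a sequence $\varepsilon\to0$, and let $\mathcal A$ be the generator. If $f\ge0$ changes by a bounded amount at each jump, then $E\mathcal Af=0$. To see this, apply the stationarity equation to $\min(f,L)$ and let $L\to\infty$, using dominated convergence.

Let $\mathcal B$ be the set of states in which an informed customer would take route 3 or 4. Taking $f=\langle e,V\rangle$ gives
$$(1-\varepsilon)\gamma\kappa P(\mathcal B)+P(Q_1=0)+P(Q_2=0)=2\varepsilon.$$
So these three probabilities tend to zero. Let $h_k$ be the fraction of the customers at server $k$ who are on route 3 or 4, taken as zero at an empty server. Taking for $f$ the number of customers on those routes gives
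$$E(h_1+h_2)=(1-\varepsilon)\kappa(2+\gamma)P(\mathcal B)\to0.$$
Below, $o$ denotes any random variable with $E|o|\to0$.

Let $p_k$ be the fraction of the customers at server $k$ who are on the first visit of route 1 or 2. Let $Y$ be the number of customers on their second visit at server 2, minus the corresponding number at server 1. The drifts of those two numbers are $2p_1-\frac23(1-p_2)+o$ and $2p_2-\frac23(1-p_1)+o$. Hence
$$\mathcal AY=\tfrac43(p_1-p_2)+o. \tag{8.1}$$

Outside $\mathcal B$, rule (2.5) gives $\max_kQ_k+1\le(1+2\gamma)(\min_kQ_k+1)$. If both queues are also nonempty, then $|Q_1-Q_2|\le4\gamma\max_kQ_k$. Since $Y=Q_2(1-p_2-h_2)-Q_1(1-p_1-h_1)$, in such states
$$\Bigl|\frac{Y}{\max_kQ_k}-(p_1-p_2)\Bigr|\le4\gamma+h_1+h_2.$$
It follows that $\operatorname{sgn}(Y)(p_1-p_2)\ge|p_1-p_2|-8\gamma+o$. By convexity, $\mathcal A|Y|\ge\operatorname{sgn}(Y)\mathcal AY$. So (8.1) and $E\mathcal A|Y|=0$ give
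$$\limsup E|p_1-p_2|\le8\gamma. \tag{8.2}$$

Finally put $D=Q_1-Q_2$. Outside $\mathcal B$, informed customers take route 1 if $D>0$ and route 2 if $D<0$. On $\{D\ne0\}$ we therefore have
$$\mathcal AD=(1-\varepsilon)\kappa\operatorname{sgn}(D)-\tfrac{10}3(p_1-p_2)+o.$$
On $\{D=0\}$ every arrival increases $|D|$ and no jump decreases it. In both cases,
$$\mathcal A|D|\ge(1-\varepsilon)\kappa-\tfrac{10}3|p_1-p_2|+o.$$
Taking expectations and using (8.2) gives $\kappa\le\frac{80}3\gamma=\frac23\kappa$, a contradiction. □

Keep this network fixed and vary the informed fraction. With no informed customers it is stable at every load below one, and its mean population is asymptotic to $2/\varepsilon$. With an informed fraction that vanishes more slowly than $\varepsilon$, the mean population is asymptotic to $1/\varepsilon$. With the fixed fraction $40\gamma$, there is no steady state at loads close to one.
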